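# The Holley–Stroock Lemma on Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a product of finitely many probability spaces, we replace the oscillation $M$ of a bounded energy in the Holley–Stroock perturbation lemma by a number $M_*\le M$ which measures its fluctuations under product measures. Up to universal constants, the spectral gap loses at most the factor $e^{M_*}$, which is sharp, while tensorization of entropy and the logarithmic Sobolev inequality lose at most $(1+M_*)^2e^{M_*}$.

## 0. Introduction

Two operations preserve a logarithmic Sobolev inequality on any state space. Taking products costs nothing. Multiplying the measure by $e^{-U}$ costs $e^M$, where $M=\max U-\min U$; this is Lemma (3.13) of Holley and Stroock [9]. They place the two facts side by side, with spaces of large dimension in mind, and suggest that the second cannot be improved without more information.

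However, the two operations do not work well together. On a product of $n$ factors, even a very tame energy has an oscillation which grows with $n$, and the benefit of the first operation is lost. We therefore ask whether the perturbation lemma itself tensorizes. Knowing only that the space is a product, can one replace $M$ by the size of the fluctuations which $U$ exhibits when its arguments are independent? We will show that one can.

We work with finite factors; Remark (3.2) removes this restriction. Let $\mu=\mu_1\times\cdots\times\mu_n$ be a probability measure of full support on $\mathbf E=\mathbf E_1\times\cdots\times\mathbf E_n$, and let $\nu=e^{-U}\mu/Z$ be the Gibbs measure. We write $\rho(f)$ for $\int f\,d\rho$, and $\mathrm{Ent}_\rho F=\rho(F\log F)-\rho(F)\log\rho(F)$ for $F\ge0$. The symbols $\mathrm{Var}_i$ and $\mathrm{Ent}_i$ denote variance and entropy under $\mu_i$, the other coordinates being frozen. Let $x^{i,s}$ be $x$ with its $i$-th coordinate changed to $s$. Set $U_i(x)=\max_sU(x^{i,s})$, $\hat U=\max_iU_i$, and

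$$M_*=M_*(U)\equiv\sup_\pi\,\log\big[\pi(e^{-U})\,\pi(e^{\hat U})\big],\tag{0.1}$$

where $\pi$ runs over all product probability measures on $\mathbf E$. Clearly $0\le M_*\le M$, and $M_*=M$ if $n=1$. For large $n$ the two can be very different. For example, a convex $1$-Lipschitz function on $[0,1]^n$ has $M_*\le C$, although $M$ may be $\sqrt n$. (Throughout, $C$ and $c$ are positive universal constants which may change from line to line.)

Our main result (cf. Theorem (3.1)) is that

$$\mathrm{Var}_\nu f\le10^4\,e^{M_*}\sum_i\nu\big(e^{U-U_i}\,\mathrm{Var}_if\big),\tag{0.2}$$

$$\mathrm{Ent}_\nu F\le C_0(1+M_*)^2e^{M_*}\sum_i\nu\big(e^{U-U_i}\,\mathrm{Ent}_iF\big),\tag{0.3}$$

with a universal $C_0$. Consequently, spectral gap, logarithmic Sobolev and modified logarithmic Sobolev inequalities all pass from the factors to $\nu$ at a price which depends on $M_*$ alone. The order $e^{M_*}$ in (0.2) is attained, even by energies for which $M_*$ is far below $M$. We do not know whether the factor $(1+M_*)^2$ in (0.3) can be dropped, as it can when $n=1$.

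Several lines of earlier work are related. The perturbation theorems of [1, 2, 4] allow large oscillation, but they concern diffusions and require control of $\nabla U$. Dimension-free approximate tensorization of entropy is proved in [3, 11] when the coordinates interact weakly. We need no smallness assumption, but we do not recover those results, since $M_*$ is of order $n$ for the usual lattice Hamiltonians. With $U$ in place of $\hat U$, the number $e^{M_*}$ is a Muckenhoupt $A_2$ constant in which product measures play the part of cubes. Euclidean Poincaré inequalities for $A_2$ weights go back to [8], and are known with a bound linear in the $A_2$ constant but dependent on the dimension (see [14]). We have not found (0.2) or (0.3) in the literature.

To see where the difficulty lies, average the chain rule for entropy over the coordinates:

$$\mathrm{Ent}_\nu F=\frac1n\sum_i\mathrm{Ent}_\nu\big(\nu(F|x_i)\big)+\frac1n\sum_i\nu\big(\mathrm{Ent}_{\nu(\cdot|x_i)}F\big).\tag{0.4}$$

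Freezing a coordinate does not increase $M_*$. By induction, the last term therefore uses only the fraction $(n-1)/n$ of the right side of (0.3), and everything comes down to the one-site marginals. This reduction is a form of the martingale method of Lu and Yau [10].

In Sect. 1 we prove (0.2) by letting the product measure diffuse. The argument borrows from localization schemes [5] and from the Bellman function treatment of $A_2$ weights [15]. In Sect. 2 we control the marginals by applying (0.2) to a random set of coordinates selected by a stopping rule. Sect. 3 contains (0.3), its consequences for Dirichlet forms, examples, and a freezing schedule which does not involve the dimension.

## 1. General Results

Set $\Psi(a,b)=a\log(a/b)-a+b$. This function is non-negative and jointly convex. As observed in [9], the minimum of $\rho(\Psi(F,b))$ over constants $b$ is $\mathrm{Ent}_\rho F$, attained at $b=\rho(F)$. We begin with two elementary estimates.

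**(1.1) Lemma.** i) *For $a\ge0$, $\;(\sqrt a-1)^2\le\Psi(a,1)\le(2+\log^+a)(\sqrt a-1)^2$.*

ii) *If $R>1$ and $0\le a\le R$, then $(a-1)^2\le\dfrac{2R}{\log R}\Psi(a,1)$.*

*Proof.* Put $a=t^2$. The lower bound in i) follows from $\Psi(t^2,1)-(t-1)^2=2t\Psi(t,1)$. The upper bound says that $3t^2-4t+1$ dominates $2t^2\log t$ on $(0,1]$ and $2(2t-1)\log t$ on $[1,\infty)$. In each case the difference is convex and vanishes, with its derivative, at $t=1$.

For ii), note that $\Psi(a,1)/(a-1)^2=\int_0^1\frac{1-t}{1+t(a-1)}dt$ decreases in $a$, and that $\Psi(R,1)=\int_1^R\log t\,dt\ge\frac12(R-1)\log R$. Q.E.D.

In this section and the next we work under the following hypotheses.

**(1.2) Assumption.** The functions $w,v,u_1,\dots,u_n$ on $\mathbf E$ are positive, $u_i$ does not depend on $x_i$, and $1/w\le u_i\le v$.

**(1.3) Assumption.** $\pi(w)\pi(v)\le Q$ for every product probability measure $\pi$.

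The case of interest is $w=e^{-U}$, $u_i=e^{U_i}$, $v=e^{\hat U}$, $Q=e^{M_*}$. In general we put $Z=\mu(w)$, $\nu=w\mu/Z$, and

$$\mathcal V(f)=\sum_i\nu\Big(\frac{\mathrm{Var}_if}{wu_i}\Big),\qquad\mathcal D(F)=\sum_i\nu\Big(\frac{\mathrm{Ent}_iF}{wu_i}\Big).$$

By Lemma (1.1), $\mathcal V(\sqrt F)\le\mathcal D(F)$. Taking point masses in (1.3), we find that

$$1\le wu_i\le wv\le Q,\qquad\text{and so}\qquad w(x^{i,s})\le Q\,w(x).\tag{1.4}$$

Both assumptions persist, with the same $Q$, when the coordinates outside a set $S$ are frozen. Hence whatever we prove for $\nu$ also holds for the corresponding conditional measure $\nu_S$, with the sums restricted to $i\in S$.

Given a product measure $\pi$, let $f^i(s)=\int f(x^{i,s})\,\pi(dx)$.

**(1.5) Lemma.** *Let $0<g\le w$, let $\pi$ be a product probability measure, and set $q=\pi(g)\pi(v)$, $\xi_i=g^i/\pi(g)$, $\eta_i=v^i/\pi(v)$. Then*

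$$q\sum_i\mathrm{Var}_{\pi_i}(\xi_i+\eta_i)\le8Q.$$

*Proof.* Put $k_i=(\xi_i+\eta_i)/2$ and $k(x)=\prod_ik_i(x_i)$, so that $k\pi$ is a product probability measure. The marginals of $g\pi/\pi(g)$ are $\xi_i\pi_i$. By Jensen's inequality,

$$\pi(kg)\ge\pi(g)\exp\sum_i\pi_i(\xi_i\log k_i),$$

and the same holds for $v$ and $\eta_i$. Multiplying the two and applying (1.3) to $k\pi$, we get

$$2\sum_i\pi_i(\Psi(k_i,1))\le\log(Q/q).$$

Next apply (1.3) after replacing $\pi_i$ by $(\pi_i+\delta_s)/2$. This gives $q(1+\xi_i(s))(1+\eta_i(s))\le4Q$, whence $k_i\le R\equiv2Q/q$. By Lemma (1.1),

$$\sum_i\mathrm{Var}_{\pi_i}k_i\le\frac{R}{\log R}\log\frac R2\le R.\qquad\text{Q.E.D.}$$

**(1.6) Lemma.** *If $0\le g\le w$, then $\mathrm{Cov}_\mu(f,g)^2\le132\,Q\,\mu(g)\,Z\,\mathcal V(f)$ for every $f$.*

*Proof.* We may assume that $g>0$. Let $\pi^t$ be the random product measure which starts at $\mu$ and whose factors are independent Wright–Fisher diffusions (see [7], Chap. 8, Theorem 2.8). Its generator acts on polynomials in the variables $\pi_i(s)$ by

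$$\mathbf L=\frac12\sum_i\sum_{s,s'}\pi_i(s)\big(\delta_{s,s'}-\pi_i(s')\big)\frac{\partial^2}{\partial\pi_i(s)\,\partial\pi_i(s')}.$$

Since $\pi(f)$ is linear in each factor, $\mathbf L[\pi(f)]=0$ and

$$\mathbf L[\pi(f)\pi(g)]=\Gamma(f,g)\equiv\sum_i\mathrm{Cov}_{\pi_i}(f^i,g^i).$$

In particular, $\mathbb E\pi^t=\mu$ and $\mathbb E\,\mathrm{Var}_{\pi_i^t}h=e^{-t}\mathrm{Var}_{\mu_i}h$ for $h$ on $\mathbf E_i$. Thus two independent samples from $\pi^t$ differ with probability at most $ne^{-t}$, and $\mathbb E[\pi^t(f)\pi^t(g)]\to\mu(fg)$. Writing $\Gamma_t$ for $\Gamma$ at $\pi^t$, we conclude that

$$\mathrm{Cov}_\mu(f,g)=\int_0^\infty\mathbb E\,\Gamma_t(f,g)\,dt.\tag{1.7}$$

Set $a(t)=\mathbb E[\Gamma_t(f,f)/\pi^t(v)]$ and $b(t)=\mathbb E[\pi^t(v)\Gamma_t(g,g)]$. Schwarz's inequality, applied to each difference $f^i(s)-f^i(s')$, gives

$$\mathrm{Var}_{\pi_i}f^i\le\pi(u_i)\,\pi\big(u_i^{-1}\mathrm{Var}_{\pi_i}f\big).$$

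Because $u_i\le v$ and the factors of $\pi^t$ are independent, it follows that $a(t)\le e^{-t}Z\mathcal V(f)$.

To estimate $b$, use the notation and the result of Lemma (1.5):

$$\begin{aligned}\mathbf L[\pi(g)^2\pi(v)]&=\pi(v)\Gamma(g,g)+2\pi(g)\Gamma(g,v)\\&=\pi(g)\,q\sum_i\big[-\mathrm{Var}_{\pi_i}\xi_i+2\,\mathrm{Cov}_{\pi_i}(\xi_i,\xi_i+\eta_i)\big]\\&\le\pi(g)\,q\sum_i\big[-\tfrac12\mathrm{Var}_{\pi_i}\xi_i+2\,\mathrm{Var}_{\pi_i}(\xi_i+\eta_i)\big]\\&\le-\tfrac12\pi(v)\Gamma(g,g)+16Q\,\pi(g).\end{aligned}$$

So $\varphi(t)=\mathbb E[\pi^t(g)^2\pi^t(v)]$ satisfies $0\le\varphi\le Q\mu(g)$ and $b\le-2\varphi'+32Q\mu(g)$. An integration by parts yields $\int_0^\infty e^{-t/2}b\,dt\le66Q\mu(g)$. Finally, by (1.7) and Schwarz's inequality,

$$\mathrm{Cov}_\mu(f,g)^2\le\int_0^\infty e^{t/2}a\,dt\int_0^\infty e^{-t/2}b\,dt\le2Z\mathcal V(f)\cdot66Q\mu(g).\qquad\text{Q.E.D.}$$

**(1.8) Theorem.** *Under (1.2) and (1.3), $\mathrm{Var}_\nu f\le10^4Q\,\mathcal V(f)$ for every $f$.*

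*Proof.* We use Maz'ya's truncation method [12]. Suppose that $\phi=1$ on $B$ and $\phi=0$ on $B'$, where $\nu(B')\ge1/2$. Lemma (1.6), with $g=w1_B$ and with $g=w1_{B'}$, shows that $\nu(B)(1-\mu(\phi))^2$ and $\nu(B')\mu(\phi)^2$ are both at most $132Q\mathcal V(\phi)$. One of the two squares is at least $1/4$, and $\nu(B)\le\nu(B')$. Hence $\nu(B)\le528Q\mathcal V(\phi)$.

Now let $f$ have $\nu$-median $0$, and put $f_k=(f-2^k)^+\wedge2^k$ for $k\in\mathbb Z$. These are non-decreasing functions of $f$ whose sum is $f^+$, so $\sum_k\mathcal V(f_k)\le\mathcal V(f^+)$. Taking $\phi=2^{-k}f_k$, we obtain

$$\nu\big((f^+)^2\big)\le\sum_k4^{k+2}\nu(f\ge2^{k+1})\le16\cdot528\,Q\,\mathcal V(f^+).$$

The same holds for $f^-$, and $\mathcal V(f^+)+\mathcal V(f^-)\le\mathcal V(f)$. Q.E.D.

## 2. The Marginals

We keep (1.2) and (1.3), and set $\lambda=\log(64Q)$. The purpose of this section is to prove the following estimate.

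**(2.1) Theorem.** *For every $F\ge0$,*

$$\sum_i\mathrm{Ent}_\nu\big(\nu(F|x_i)\big)\le C\lambda^2Q\,\mathcal D(F).$$

We first measure the marginals in the Hellinger distance. Write $\|f\|=\nu(f^2)^{1/2}$ and $\|f\|_i=\nu(f^2|x_i)^{1/2}$, and define

$$\mathcal H(f)=\sum_i\nu\big((\|f\|_i-\|f\|)^2\big).$$

The theorem follows at once from Lemmas (2.8) and (2.9) below, because $\mathcal V(\sqrt F)\le\mathcal D(F)$.

**(2.2) Lemma.** *Let $r(x)=\prod_ir_i(x_i)$, where $r_i>0$ and $\mu_i(r_i^2)\le\mu_i(r_i)$. Then $\nu(r^2)\le Q$.*

*Proof.* Apply (1.3) to $r^2\mu/\mu(r^2)$, and then use $vw\ge1$ and Schwarz's inequality:

$$\mu(r^2w)\,\mu(r^2v)\le Q\mu(r^2)^2\le Q\mu(r)^2\le Q\,\mu(w)\,\mu(r^2v).\qquad\text{Q.E.D.}$$

**(2.3) Lemma.** *For every $f$, $\;\mathcal H(f)\le C\lambda\big(Q\mathcal V(f)+\|f\|^2\big)$.*

*Proof.* Assume that $\|f\|=1$. Let $\rho=f^2\nu$, and let $\rho_i$ and $\nu_i$ be the marginals of $\rho$ and $\nu$. Set

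$$\phi_i=\frac{\rho_i-\mu_i}{\rho_i+\mu_i},\qquad d_i=(\rho_i+\mu_i)(\phi_i^2),\qquad N=N(f)=\sum_id_i.$$

We have $\mathcal H(f)=\sum_{i,s}(\sqrt{\rho_i(s)}-\sqrt{\nu_i(s)})^2$ and $\sum_s(\sqrt{\rho_i(s)}-\sqrt{\mu_i(s)})^2\le d_i$. Hence $\mathcal H(f)\le2N(f)+2N(1)$, and it suffices to prove that

$$N\le C\lambda\big(Q\mathcal V(f)+1\big).\tag{2.4}$$

Since $(\rho_i+\mu_i)(\phi_i)=0$ and $(\rho_i-\mu_i)(\phi_i)=d_i$, we have $\rho_i(\phi_i)=-\mu_i(\phi_i)=d_i/2$. Put $r_i=1+\phi_i/10$ and $y_i=1-r_i^{-2}$. Then $\mu_i(r_i^2-r_i)\le-d_i/20+d_i/100\le0$, so Lemma (2.2) applies to the $r_i$. Also, because $|\phi_i|\le1$, we have $y_i\ge\phi_i/5-\phi_i^2/25$ and $|y_i|\le|\phi_i|/4$. Thus $Y(x)=\sum_iy_i(x_i)$ and $W(x)=(\sum_iy_i(x_i)^2)^{1/2}$ satisfy

$$\rho(Y)\ge N/20,\qquad\rho(W)\le\sqrt N/4.\tag{2.5}$$

The idea is to leave a fraction of about $\lambda/Y$ of the coordinates free, and to read the size of $Y$ off the frozen ones. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1]$; the symbols $\mathbb P$ and $\mathbb E$ now refer to these variables, with $x$ fixed. Put $a=6\lambda$ and, for $j\ge1$,

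$$S_j=\{i:\theta_i\le2^{-j}\},\qquad Y_j=\sum_{i\notin S_j}y_i(x_i),\qquad B_j=\Big\{\prod_{i\in S_j}r_i(x_i)^2>e^\lambda\Big\}.$$

Let $J$ be the first $j\ge1$ for which $Y_j\le a2^j$, and let $\Delta=\sup_j|Y_j-(1-2^{-j})Y|$. Summing variances gives $\mathbb E\Delta^2\le W^2$. By the minimality of $J$,

$$a2^J\le2a+2Y^++2\Delta.\tag{2.6}$$

We claim that, for every $x$,

$$Y^+\le8a\,\mathbb E\big[2^J1_{B_J}\big]+4a+8W.\tag{2.7}$$

We may suppose that $Y\ge4a$ and $Y\ge8W$. Then $\Delta\le Y/4$ with probability at least $3/4$. On that event, (2.6) and $a2^J\ge Y_J\ge Y/2-\Delta$ give $Y/4\le a2^J\le3Y$. At most four integers $j$ satisfy $Y/4\le a2^j\le3Y$, and for each of them

$$\mathbb P(B_j^c)\le e^\lambda\,\mathbb E\prod_{i\in S_j}r_i^{-2}=e^\lambda\prod_i(1-2^{-j}y_i)\le e^{\lambda-2^{-j}Y}\le e^{-\lambda}\le\frac1{64}.$$

So $a2^J1_{B_J}\ge Y/4$ with probability at least $1/2$, which proves (2.7).

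Now fix $\theta$ and $j$, and write $S=S_j$. Lemma (2.2) gives $\nu_S(B_j)\le Qe^{-\lambda}=1/64$. Together with Theorem (1.8), this shows that

$$\nu_S(f^21_{B_j})\le2\,\mathrm{Var}_{\nu_S}f+\frac{\nu_S(f^2)}{32}\le2\cdot10^4Q\sum_{i\in S}\nu_S\Big(\frac{\mathrm{Var}_if}{wu_i}\Big)+\frac{\nu_S(f^2)}{32}.$$

The sets $S_j$ decrease, so the event $\{J=j\}$ depends only on the coordinates of $x$ outside $S_j$. We multiply the last inequality by $2^j1_{\{J=j\}}$, integrate with respect to $\nu$ and $\mathbb P$, and sum over $j$. The term $\mathrm{Var}_if/(wu_i)$ then appears with the weight

$$\sum_j2^j\,\mathbb P(J=j,\ i\in S_j).$$

This weight equals $1$. Indeed, let $J'$ be the value which $J$ takes when $\theta_i$ is replaced by $0$. Then $J'$ is independent of $\theta_i$, and the events $\{J=j\}$ and $\{J'=j\}$ agree on $\{i\in S_j\}$. Therefore

$$\rho\big(\mathbb E[2^J1_{B_J}]\big)\le2\cdot10^4Q\,\mathcal V(f)+\tfrac1{32}\,\rho\big(\mathbb E2^J\big).$$

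Inserting this into (2.7) and using (2.6), we arrive at

$$\rho(Y^+)\le16\cdot10^4aQ\,\mathcal V(f)+\tfrac12\rho(Y^+)+\tfrac92a+\tfrac{17}2\rho(W).$$

By (2.5), $N\le C\big(\lambda Q\mathcal V(f)+\lambda+\sqrt N\big)$, and (2.4) follows. Q.E.D.

The next step removes the term $\|f\|^2$. It does for $\mathcal H$ what the lemma of Rothaus and Deuschel (Lemma (3.17) of [9]) does for entropy.

**(2.8) Lemma.** *For every $f$, $\;\mathcal H(f)\le C\lambda Q\,\mathcal V(f)$.*

*Proof.* We may assume that $f=m+h$, where $m\ge0$ is constant, $\nu(h)=0$ and $\|h\|=1$. Write $\delta(f)=\big|\|f\|_i-\|f\|\big|$. We will show that $\delta(f)\le5\delta(1+h)+6\delta(h)$ pointwise.

Where $\|h\|_i\ge2$, comparison of both norms with $m$ gives $\delta(f)\le\|h\|_i+1\le3\delta(h)$. Where $\|h\|_i<2$, use

$$\|m+h\|_i^2-\|m+h\|^2=2m\,\nu(h|x_i)+\|h\|_i^2-1.$$

Since $\|f\|=\sqrt{m^2+1}$, this yields $\delta(f)\le2|\nu(h|x_i)|+3\delta(h)$. The same identity with $m=1$ yields $2|\nu(h|x_i)|\le5\delta(1+h)+3\delta(h)$.

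Thus $\mathcal H(f)\le50\mathcal H(1+h)+72\mathcal H(h)$, which is at most $C\lambda(Q\mathcal V(f)+1)$ by Lemma (2.3). Finally, $1=\mathrm{Var}_\nu f\le10^4Q\mathcal V(f)$. Q.E.D.

Entropy is much larger than the squared Hellinger distance only where the density is very large. That part of a marginal can be charged directly to its own coordinate.

**(2.9) Lemma.** *For every $F\ge0$,*

$$\sum_i\mathrm{Ent}_\nu\big(\nu(F|x_i)\big)\le4\lambda\,\mathcal H(\sqrt F)+2Q\,\mathcal D(F).$$

*Proof.* Assume that $F>0$ and $\nu(F)=1$, and fix $i$. Let $G$ be the conditional expectation of $F$ under $\nu$ given all coordinates but the $i$-th. Put $p=\nu(F|x_i)$ and $p'=\nu(G|x_i)$. By (1.4), the conditional law of $x_i$ given the other coordinates lies between $\mu_i/Q$ and $Q\mu_i$. It is therefore at most $Q^2\nu_i$, and so $p'\le Q^2\nu(G)=Q^2$.

Where $p\le e^2Q^4$, Lemma (1.1) gives $\Psi(p,1)\le4\lambda(\sqrt p-1)^2$. Where $p>e^2Q^4$,

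$$\Psi(p,p')\ge p(\log p-2\log Q-1)\ge\tfrac12p\log p\ge\tfrac12\Psi(p,1).$$

Hence $\mathrm{Ent}_\nu p\le4\lambda\,\nu((\sqrt p-1)^2)+2\nu(\Psi(p,p'))$. Let $\bar F$ be the integral of $F$ over $x_i$ with respect to $\mu_i$. Using in turn the convexity of $\Psi$, the minimizing property of $G$, and $w\le Q/u_i$, we get

$$\nu(\Psi(p,p'))\le\nu(\Psi(F,G))\le\nu(\Psi(F,\bar F))\le\frac QZ\,\mu\Big(\frac{\mathrm{Ent}_iF}{u_i}\Big).$$

Now sum over $i$. Q.E.D.

## 3. Logarithmic Sobolev Inequality

**(3.1) Theorem.** *Under (1.2) and (1.3),*

$$\mathrm{Ent}_\nu F\le C_0(1+\log Q)^2Q\,\mathcal D(F),\qquad F\ge0,$$

*where $C_0$ is universal. In particular, (0.2) and (0.3) hold for every energy $U$ on every finite product space.*

*Proof.* Choose $C_0$ so that $\kappa=C_0(1+\log Q)^2Q$ dominates the constant in Theorem (2.1) for all $Q\ge1$. When $n=1$, that theorem is the assertion. For $n>1$, the first term on the right of (0.4) is at most $\kappa\mathcal D(F)/n$. Apply the induction hypothesis to each $\nu(\cdot|x_i)$. Every summand of $\mathcal D(F)$ then occurs $n-1$ times, so the second term is at most $(n-1)\kappa\mathcal D(F)/n$.

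For the last statement, take $w=e^{-U}$, $u_i=e^{U_i}$ and $v=e^{\hat U}$ here and in Theorem (1.8). Q.E.D.

**(3.2) Remark.** Inequalities (0.2) and (0.3) hold for arbitrary probability spaces $(\mathbf E_i,\mu_i)$ and bounded measurable $U$, $f$ and $F$. Here $U_i$ is the essential supremum over $x_i$, and the $\pi$ in (0.1) have bounded densities with respect to $\mu$.

To see this, split each factor into finitely many cells of positive measure, and replace $w$, $v$ and $u_i$ by their averages over products of cells. Assumption (1.3) is clearly preserved, and so is (1.2), by Schwarz's inequality. For functions constant on these products the left sides are unchanged, and by Jensen's inequality the right sides can only decrease. This proves the inequalities for such functions, and bounded convergence gives the rest.

We now return to finite factors and give each a $\mu_i$-reversible transition function $q_i$, with Dirichlet form $\mathcal E_i$. The Metropolis process in which each coordinate attempts moves at rate one has the Dirichlet form

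$$\mathcal E_U(f,g)=\frac1{2Z}\sum_{i,x,s}e^{-(U(x)\vee U(x^{i,s}))}\big(f(x^{i,s})-f(x)\big)\big(g(x^{i,s})-g(x)\big)\,\mu(x)\,q_i(x_i,s).$$

**(3.3) Theorem.** *Set $\kappa=C_0(1+M_*)^2e^{M_*}$.*

i) *If each $\mathcal E_i$ has spectral gap at least $\gamma$, then $\mathcal E_U$ has spectral gap at least $10^{-4}e^{-M_*}\gamma$.*

ii) *If each factor satisfies $\mathrm{Ent}_{\mu_i}f^2\le A\,\mathcal E_i(f,f)$, then $\mathrm{Ent}_\nu f^2\le\kappa A\,\mathcal E_U(f,f)$.*

iii) *If each factor satisfies $\mathrm{Ent}_{\mu_i}F\le A\,\mathcal E_i(F,\log F)$, then $\mathrm{Ent}_\nu F\le\kappa A\,\mathcal E_U(F,\log F)$.*

iv) *With no assumption on the factors, $\mathrm{Ent}_\nu F\le\kappa\sum_i\nu\big(\mathrm{Ent}_{\nu_{\{i\}}}F\big)$.*

*Proof.* For i)–iii), apply the hypothesis to each term on the right of (0.2) or (0.3), and note that $U(x)\vee U(x^{i,s})\le U_i(x)$. For iv), let $G=\nu_{\{i\}}(F)$, which does not depend on $x_i$. Then

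$$\mu\big(e^{-U_i}\mathrm{Ent}_iF\big)\le\mu\big(e^{-U_i}\Psi(F,G)\big)\le Z\,\nu(\Psi(F,G))=Z\,\nu\big(\mathrm{Ent}_{\nu_{\{i\}}}F\big).\qquad\text{Q.E.D.}$$

**(3.4) Examples.** i) Suppose that changing $x_i$ changes $U$ by at most $c_i$, where $\sum c_i^2\le L^2$. Then $\hat U\le U+L$, and $\pi(e^{\pm(U-\pi(U))})\le e^{L^2/8}$ for every product measure [13]. Hence $M_*\le L+L^2/4$.

ii) Suppose that $\mathbf E_i\subset[0,1]$, and that $U$ is convex and $L$-Lipschitz on $[0,1]^n$ for the Euclidean metric. Again $\hat U\le U+L$. Talagrand's inequality [17] says that $\pi(|U-m|\ge t)\le4e^{-t^2/4L^2}$, where $m$ is a $\pi$-median of $U$. Hence $\pi(e^{|U-m|})\le1+15Le^{L^2}$, and $M_*\le C(1+L^2)$.

iii) This example shows that (0.2) is sharp. Let $\mu$ be uniform on $\{-1,1\}^n$ with $n\ge2$, let $q_i\equiv1/2$, and take

$$U=-\beta\log(1+|T|),\qquad T=\sum_ix_i,\qquad0<\beta\le1.$$

Here $\hat U\le U+\log3$, while $e^M$ is of order $n^\beta$.

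Let $T$ have mean $m$ and standard deviation $\sigma$ under a product measure $\pi$. Its atoms have mass at most $C/(1+\sigma)$ by [16], and its law is unimodal on a lattice of spacing $2$, with a mode within $2$ of $m$, by [6]. Therefore $\pi(T=j)\le C/(1+\sigma+|j-m|)$. With $d=1+\sigma+|m|$, it follows that $\pi(1+|T|\le\varepsilon d)\le C\varepsilon$ for all $\varepsilon>0$. Integrating,

$$\pi(e^U)\le\frac{Cd^{-\beta}}{1-\beta}\quad\text{if }\beta<1,\qquad\pi(e^U)\le\frac{C\log(2d)}d\quad\text{if }\beta=1.$$

Also $\pi(e^{-U})\le d^\beta$. So $e^{M_*}\le C/(1-\beta)$ for $\beta<1$, and all the conclusions of Theorem (3.3) then hold uniformly in $n$.

For $\beta=1$ we get $e^{M_*}\le C\log n$. On the other hand, $Z$ is of order $\sqrt n$, and $f=\mathrm{sgn}(T)\log(1+|T|)$ satisfies

$$\mathrm{Var}_\nu f\ge c\log^2n,\qquad\mathcal E_U(f,f)\le\frac{Cn}Z\,\mu\Big(\frac1{1+|T|}\Big)\le C\log n.$$

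By Theorem (3.3), the spectral gap and $e^{-M_*}$ are therefore both of exact order $1/\log n$, whereas $e^{-M}$ is of order $1/n$. Since the logarithmic Sobolev constant is at least twice the inverse gap, no more than the factor $(1+M_*)^2$ could be saved in (0.3).

We close with the consequence for simulated annealing. Let $\mu_\beta$ be the Gibbs measure of $\beta U$. The annealing process is the one whose generator at time $t$ corresponds to $\mathcal E_{\beta(t)U}$ on $L^2(\mu_{\beta(t)})$.

**(3.5) Theorem.** *Assume that each factor satisfies the logarithmic Sobolev inequality with constant $A$, and that $1+M_*(\beta U)\le K(\beta)$ for $\beta\ge0$, where $K$ is continuous. Given $\varepsilon\in(0,1]$, set*

$$\alpha(\beta)=C_0AK(\beta)^2e^{K(\beta)},\qquad B(\beta)=\frac1\varepsilon\int_0^\beta\alpha(b)K(b+1)\,db.$$

*If the annealing process starts from $\mu$ and $\beta(t)=B^{-1}(t)$, then its law at every time $t$ has relative entropy at most $\varepsilon$ with respect to $\mu_{\beta(t)}$.*

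*Proof.* Assume that $\mu(U)=0$, and put $\Lambda(b)=\log\mu(e^{-bU})$. This function is convex and non-negative, and $\Lambda(b)+\Lambda(-b)\le K(b)$ for $b\ge0$. Hence

$$\log\mu_\beta(e^U)+\log\mu_\beta(e^{-U})=\Lambda(\beta-1)+\Lambda(\beta+1)-2\Lambda(\beta)\le2K(\beta+1).$$

Let $f_t$ be the density of the process with respect to $\mu_\beta$, $\beta=\beta(t)$, and let $H(t)=\mathrm{Ent}_{\mu_\beta}f_t$. Then

$$H'=-\mathcal E_{\beta U}(f_t,\log f_t)+\beta'\big(\mu_\beta(f_tU)-\mu_\beta(U)\big).$$

By Theorem (3.3), $\mathcal E_{\beta U}(f_t,\log f_t)\ge4\mathcal E_{\beta U}(\sqrt{f_t},\sqrt{f_t})\ge4H/\alpha(\beta)$. By Jensen's inequality, $\mu_\beta(f_tU)\le H+\log\mu_\beta(e^U)$ and $-\mu_\beta(U)\le\log\mu_\beta(e^{-U})$. Since $\beta'=\varepsilon/(\alpha(\beta)K(\beta+1))$, we obtain

$$H'\le\frac{2\varepsilon-3H}{\alpha(\beta)}.$$

As $H(0)=0$, the result follows. Q.E.D.

In the first two examples one may take $K(\beta)=C(1+\beta^2L^2)$. The resulting schedule grows like a multiple of $\sqrt{\log t}/L$ and is the same for every $n$.
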